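\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Determining Subsets of the Entropic Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every diversity index is a function of the entropic basis $\zeta_v=\sum_kp_k(1-p_k)^v$, $v\ge0$. This paper finds all subfamilies of the basis that have the same property. First, it is shown that $\{\zeta_{v_j}\}$ determines every distribution on a countable alphabet, up to relabeling, if and only if an explicit series diverges. When $v_j/j$ is nondecreasing the condition is $\sum j/v_j=\infty$. This is far weaker than M\"untz's condition, and in particular the perfect squares suffice. Second, it is shown that, when the series converges, the only linear diversity indices with summable weights that are determined are those built from the subfamily itself. Exact criteria are also obtained for Shannon's entropy, which has a different threshold, and for the species accumulation curve.\\

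\noindent\textbf{keywords:} diversity indices; entropic basis; identifiability; M\"untz's theorem; species accumulation curve.
\end{abstract}

\section{Introduction}

A diversity index compresses the species frequencies of a population into one number, and many such indices are in use in ecology, linguistics, and information theory. Zhang and Grabchak (2016), building on Zhang and Zhou (2010), showed that all of them are functions of a single sequence, the entropic basis $\{\zeta_v;v\ge0\}$. Its members can be estimated without bias, and its partial sums form the species accumulation curve of Hurlbert (1971). The basis is, however, highly redundant. This raises the question of which members are needed to identify a population, or to identify a given index such as Shannon's entropy.

Since $\zeta_v$ is the $v$th moment of a measure on $[0,1]$, M\"untz's theorem shows that $\zeta_{v_1},\zeta_{v_2},\dots$ suffice if $\sum1/v_j=\infty$, see {\it e.g.}, Borwein and Erd\'elyi (1995). For arbitrary measures this condition is also necessary. As far as we know, no weaker condition was available for populations on infinite alphabets. The closest results concern finite alphabets, where the answer comes down to counting. A positive measure with $K$ atoms is determined by $2K+1$ generalized moments, see Karlin and Studden (1966) and de Castro and Gamboa (2012). Any $K$ power sums determine $K$ positive numbers, see Mel\'anov\'a, Sturmfels, and Winter (2021), and J.~Zhang (2025) gives the analogous result for generalized Shannon's entropies. In the other direction, Gates (2026) shows that finitely many power sums do not determine Shannon's entropy on large alphabets. On an infinite alphabet there are infinitely many equations and infinitely many unknowns, and the answer depends on the balance between two densities. In this respect the problem resembles that of Fourier uniqueness pairs, see Kulikov, Nazarov, and Sodin (2023).

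We solve the problem for arbitrary sets of orders. Section \ref{sec: prelim} fixes the notation. In Section \ref{sec: main} we state the criterion and prove that it is sufficient, and in Section \ref{sec: construction} we prove that it is necessary. Section \ref{sec: linear} treats individual indices. For example, when $v_j\asymp j^2(\ln j)^b$, all indices are determined if and only if $b\le1$, while Shannon's entropy is determined if and only if $b\le2$. In Section \ref{sec: zipf} we show that the threshold for Zipf's law with exponent $\beta$ lies at $v_j\asymp j^{\beta+1}$.

\section{Preliminaries}\label{sec: prelim}

Diversity indices do not depend on the labels of the species. Thus, by a {\it population} we mean a sequence $\p=\{p_k;k\ge1\}$ with $p_1\ge p_2\ge\dots\ge0$ and $\sum p_k=1$, and by a diversity index any function of $\p$ with values in $[-\infty,\infty]$. Let
$$
\zeta_v(\p)=\sum_{k\ge1}p_k(1-p_k)^v,\qquad S_{v+1}(\p)=\sum_{i=0}^v\zeta_i(\p)=\sum_{k\ge1}\left[1-(1-p_k)^{v+1}\right].
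$$
Here $\zeta_v$ is the $\zeta_{1,v}$ of Zhang and Grabchak (2016), and $S_n$ is the expected number of species in a sample of size $n$. Throughout, $V=\{v_1<v_2<\cdots\}$ is an infinite set of positive integers, $v_0=0$, and $V_0=V\cup\{0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}
Two populations agree on $V$ if they have the same $\zeta_v$ for every $v\in V$. The set $V$ determines $\p$ if no other population agrees with $\p$ on $V$. It determines an index $\theta$ if $\theta(\p)=\theta(\q)$ whenever $\p$ and $\q$ agree on $V$.
\end{definition}

\begin{definition}
A gauge is a nondecreasing sequence $a=\{a_k\}$ with $a_1\ge1$ and $\sup_ka_{2k}/a_k<\infty$. Let $\mathscr P_a=\{\p:\sum a_kp_k<\infty\}$ and
\begin{equation}\label{eq: Lambda}
\Lambda_a(V)=\sum_{j\ge1}m_j\ln\frac{e\,d_j}{m_j},\qquad\mbox{where}\quad d_j=\frac{ja_j}{v_j},\quad m_j=\min_{i\le j}d_i.
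\end{equation}
When $a\equiv1$, so that $\mathscr P_a$ contains all populations, we write $\Lambda(V)$.
\end{definition}

Note that $\sum1/v_j\le\sum m_j\le\Lambda_a(V)\le\sum d_j$. If $d_j$ is within constant factors of a nonincreasing sequence, then $\Lambda_a(V)$ and $\sum d_j$ converge together. The proofs use a dyadic form of \eqref{eq: Lambda}. For $l\ge0$ let
$$
u_l=v_{2^l},\qquad\alpha_l=a_{2^l},\qquad D_l=2^l\alpha_l/u_l,\qquad M_l=\min_{k\le l}D_k.
$$
For $m,d>0$ let
\begin{equation}\label{eq: psi}
\psi(m,d)=\inf_{t>0}\left\{t+m\ln^+(d/t)\right\}.
\end{equation}
This function is nondecreasing in each argument, is homogeneous of degree one, and equals $m\ln(ed/m)$ when $m\le d$.

\begin{lemma}\label{lemma: dyadic}
$\Lambda_a(V)<\infty$ if and only if $\sum_l2^l\psi(M_l,D_l)<\infty$.
\end{lemma}

\begin{proof}
For $2^l\le j<2^{l+1}$ we have $cD_{l+1}\le d_j\le CD_l$, and hence $cM_{l+1}\le m_j\le M_l$. Thus $c\,\psi(M_{l+1},D_{l+1})\le\psi(m_j,d_j)\le C\psi(M_l,D_l)$.
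\end{proof}

The population with $p_1=1$ is the only one with $\zeta_{v_1}=0$, and the only one with $S_{v_1+1}=1$, so we may disregard it. We call $\lambda_k=-\ln(1-p_k)$ the {\it points} of $\p$. Then $\lambda_k\asymp p_k$ and
$$
\zeta_v(\p)=\sum_{k\ge1}f_v(\lambda_k),\qquad f_v(\lambda)=e^{-v\lambda}-e^{-(v+1)\lambda}.
$$
We use Descartes' rule of signs in two forms, see P\'olya and Szeg\H{o} (1976, Part V).
\begin{enumerate}
\item[D1.] A nonzero real combination of $N$ exponentials $e^{-b\lambda}$, with $b$ real, has at most $N-1$ real zeros, counted with multiplicity. Hence interpolation by such combinations at $N$ real nodes, possibly repeated, is uniquely solvable.
\item[D2.] Multiplying a nonzero real polynomial in $X$ by $X-c$, with $c>0$, adds at least one sign change to its sequence of coefficients.
\end{enumerate}

\section{Determining Subsets}\label{sec: main}

The following is the main result. It places no regularity condition on $V$.

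\begin{theorem}\label{thm: main}
Let $a$ be a gauge.\\
1. If $\Lambda_a(V)=\infty$ then $V$ determines every $\p\in\mathscr P_a$.\\
2. If $\Lambda_a(V)<\infty$ then two distinct populations in $\mathscr P_a$ agree on $V$.\\
Both statements remain true when $\zeta_v$ is replaced by $S_{v+1}$.
\end{theorem}

In Part 1 the competing population need not belong to $\mathscr P_a$. Since each $p_k$ is itself an index, the case $a\equiv1$ gives the sharp form of Theorem 1 in Zhang and Grabchak (2016).

\begin{corollary}\label{cor: all}
Every diversity index is a function of $\{\zeta_v;v\in V\}$ if and only if $\Lambda(V)=\infty$. When $v_j/j$ is nondecreasing, this holds if and only if $\sum_jj/v_j=\infty$.
\end{corollary}

\begin{remark}
Thus the squares suffice and the cubes do not. The borderline role of the squares can be seen in the classical integral
$$
\int_0^\infty e^{-v\lambda}\sin\left(\frac{\pi^2}{2\lambda}\right)\frac{d\lambda}{\sqrt\lambda}=\sqrt{\frac\pi v}\,e^{-\pi\sqrt v}\sin(\pi\sqrt v).
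$$
It vanishes at every square, but the integrand changes sign at the points $\pi/(2k)$, which just fail to be summable.
\end{remark}

\begin{remark}
Neither the minimum nor the logarithm can be removed from \eqref{eq: Lambda}. Take integers $n_l$ with $2\le n_l/n_{l-1}\asymp l(\ln l)^b$, and let $V$ consist of the integers in the intervals $(n_l^2,n_l^2+n_l]$. With $a\equiv1$ we have $m_j\asymp n_{l-1}/n_l^2$ on the $l$th interval. This interval contributes amounts of order $1$, $l^{-1}(\ln l)^{-b}$, and $l^{-1}(\ln l)^{1-b}$ to $\sum d_j$, $\sum m_j$, and $\Lambda(V)$, respectively. Hence $V$ determines every population exactly when $b\le2$, whereas $\sum d_j$ always diverges and $\sum m_j$ diverges only when $b\le1$.
\end{remark}

To prove Part 1 we integrate the difference of two populations against an exponential sum with the same sign changes. This is standard when there are finitely many sign changes, see Karlin and Studden (1966). Here only the first $n$ can be matched, and the following lemma controls the sum near the origin, where the others lie. The use of iterated integrals between zeros of successive derivatives comes from Abel--Goncharov interpolation and the theory of quasi-analytic functions.

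\begin{lemma}\label{lemma: certificate}
Let $t_1\ge\dots\ge t_n\ge0$, and let $Q(\lambda)=1+\sum_{j=1}^nc_je^{-v_j\lambda}$ vanish at these points, with multiplicity. Let $E_1,E_2,\dots$ be independent standard exponential random variables.\\
1. If $\lambda\ge t_1$ then $Q(\lambda)\ge\mathrm P\left(\sum_{j\le n}E_j/v_j\le\lambda-t_1\right)$.\\
2. If $0\le\lambda\le t_n$ then
$$
|Q(\lambda)|\le\mathrm{vol}\left\{0\le x_n\le\dots\le x_1:\ x_j\le t_j\mbox{ for all }j\right\}\prod_{j=1}^nv_je^{(v_j-v_{j-1})t_j}.
$$
\end{lemma}

\begin{proof}
Let $R_n=Q$ and $R_{j-1}=R_j+R_j'/v_j$. Then $R_j-1$ is a combination of $e^{-v_1\lambda},\dots,e^{-v_j\lambda}$, $R_0=1$, and
\begin{equation}\label{eq: ode}
\left(e^{v_j\lambda}R_j\right)'=v_je^{v_j\lambda}R_{j-1}.
\end{equation}
By Rolle's theorem and D1, $R_j$ has exactly $j$ real zeros, and the zeros of $R_{j-1}$ weakly interlace them. Hence the $i$th largest zero of $R_j$ is at most $t_i$. In particular $R_j\ge0$ on $[t_1,\infty)$, and there \eqref{eq: ode} gives
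$$
R_j(\lambda)\ge\int_{t_1}^\lambda v_je^{-v_j(\lambda-x)}R_{j-1}(x)\,dx.
$$
Part 1 follows by induction on $j$.

Let $z_j$ be the smallest zero of $R_j$. Then $t_n=z_n\le z_{n-1}\le\dots\le z_1$ and $z_j\le t_j$. For $\lambda\le z_j$, \eqref{eq: ode} gives
$$
|R_j(\lambda)|\le\int_\lambda^{z_j}v_je^{v_j(x-\lambda)}|R_{j-1}(x)|\,dx.
$$
Iterating from $j=n$ to $j=1$ bounds $|Q(\lambda)|$ by the integral of $\prod_jv_je^{v_j(x_j-x_{j+1})}$, where $x_{n+1}=\lambda$, over a subset of the region in Part 2. On this region
$$
\sum_{j=1}^nv_j(x_j-x_{j+1})=\sum_{j=1}^n(v_j-v_{j-1})x_j-v_n\lambda\le\sum_{j=1}^n(v_j-v_{j-1})t_j,
$$
which gives Part 2.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem \ref{thm: main}.]
Suppose that $\p\in\mathscr P_a$ and $\q\ne\p$ agree on $V$, and let $\lambda_k$ and $\lambda_k'$ be their points. We show that $\Lambda_a(V)<\infty$. Let $\sigma=\sum p_k\delta_{\lambda_k}-\sum q_k\delta_{\lambda_k'}$. In the version for $S_{v+1}$, let instead
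$$
\sigma(d\lambda)=e^{-\lambda}\left(\#\{k:\lambda_k>\lambda\}-\#\{k:\lambda'_k>\lambda\}\right)d\lambda,\qquad\lambda>0.
$$
In both cases $\sigma$ is a nonzero finite signed measure with compact support, and $\int e^{-v\lambda}\sigma(d\lambda)=0$ for all $v\in V_0$. By M\"untz's theorem, $\sum1/v_j<\infty$.

We first locate the sign changes of $\sigma$. Put $\lambda_0=\infty$. On $(\lambda_{k+1},\lambda_k)$ the first measure is nonpositive, and the difference of counts in the second is monotone. Thus some $s_k$ divides this interval into two open intervals, possibly empty, on each of which $\sigma$ has one sign. Also, after replacing $\sigma$ by $-\sigma$ if necessary, there is a $t_1>0$ such that $\sigma$ is nonnegative and nonzero on $(t_1,\infty)$. After $t_1$, list the numbers $s_0,\lambda_1,s_1,\lambda_2,\dots$, each truncated at $t_1$, and each written once or twice so as to make the signs alternate. This gives $t_1\ge t_2\ge\dots\ge0$ with
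\begin{equation}\label{eq: signs}
(-1)^j\sigma\ge0\mbox{ on }(t_{j+1},t_j),\qquad t_{4k}\le\lambda_k.
\end{equation}
In particular $\sum a_jt_j<\infty$.

Let $Q_n$ be the function in Lemma \ref{lemma: certificate} for $t_1,\dots,t_n$. It has no other zeros and tends to $1$ at infinity, so $Q_n\sigma\ge0$ on $[t_n,\infty)$. Let $Y=\sum_{j\ge1}E_j/v_j$. For every $\eps>0$ we have $\mathrm P(Y\le\eps)>0$, because a far enough tail of the series is below $\eps/2$ with positive probability, by Markov's inequality, and so is the independent finite sum preceding it. Since $\int Q_n\,d\sigma=0$, Part 1 of the lemma gives
$$
\|\sigma\|\max_{[0,t_n]}|Q_n|\ge\int_{(t_1,\infty)}\mathrm P(Y\le\lambda-t_1)\,\sigma(d\lambda)>0,
$$
where the right side does not depend on $n$.

Now apply Part 2 of the lemma with $n=2^L-1$, grouping the indices into the blocks $2^{l-1}\le j<2^l$. On the $l$th block, whose size is $N=2^{l-1}$, we have $v_j\le u_l$ and $t_j\le t_N$. Thus the block contributes a factor of at most $(u_lt_N)^Ne^{u_lt_N}/N!$. Using $N!\ge(N/e)^N$, we get, for all $L$,
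\begin{equation}\label{eq: budget}
\prod_{l=1}^L\left(y_le^{y_l}\right)^{2^{l-1}}\ge c,\qquad\mbox{where}\quad y_l=\frac{e\,u_l\,t_{2^{l-1}}}{2^{l-1}}.
\end{equation}
In particular $y_l>0$. Since $\ln y+y\le2y-\ln^+(1/y)$, the partial sums of $\sum2^l[\ln^+(1/y_l)-2y_l]$ are bounded above. Summation by parts shows that they remain so when the terms are multiplied by the nonincreasing weights $M_l$. Taking $t=D_ly_l$ in \eqref{eq: psi} and using $M_l\le D_l$, we obtain
$$
\sum_{l=1}^L2^l\psi(M_l,D_l)\le\sum_{l=1}^L2^l\left[D_ly_l+M_l\ln^+(1/y_l)\right]\le C+3\sum_{l\ge1}2^lD_ly_l.
$$
The last series equals $2e\sum2^l\alpha_lt_{2^{l-1}}$, which is finite because $\sum a_jt_j<\infty$. Lemma \ref{lemma: dyadic} now gives $\Lambda_a(V)<\infty$.
\end{proof}

The proof has a consequence for estimation. For an iid sample of size $n>v$, let $Z_v$ be the unbiased estimator of $\zeta_v$ from Zhang and Zhou (2010). It is the $U$-statistic for the event that one observation differs from $v$ others. Following Kingman (1978), let $\overline{\mathscr P}$ be the set of nonincreasing nonnegative sequences with sum at most $1$, which is compact under coordinatewise convergence. The formula $\zeta_v(\q)=1-\sum q_k[1-(1-q_k)^v]$ extends $\zeta_v$ continuously to $\overline{\mathscr P}$, since its $k$th term is at most $v/k^2$.

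\begin{corollary}\label{cor: consistent}
Let $\hat\p_n$ minimize $\sum_{v\in V,\,v<n}2^{-v}|\zeta_v(\q)-Z_v|$ over $\q\in\overline{\mathscr P}$. If $\Lambda(V)=\infty$ then $\|\hat\p_n-\p\|_1\to0$ almost surely for every population $\p$.
\end{corollary}

\begin{proof}
Almost surely $Z_v\to\zeta_v(\p)$ for all $v$, so the minimum tends to zero, and every limit point $\q$ of $\hat\p_n$ agrees with $\p$ on $V$. The preceding proof is unchanged if $-(1-\sum q_k)\delta_0$ is added to $\sigma$, so $\q=\p$. Scheff\'e's argument turns coordinatewise convergence into convergence in $\ell_1$.
\end{proof}

Thus fewer than $\sqrt n$ of the estimators $Z_v$, those of square order, recover the whole population in the limit. We make no claim about the rate.

\section{Populations that Agree on a Subset}\label{sec: construction}

We now prove Part 2 of Theorem \ref{thm: main}. We move one point of a population, and then restore the values $\zeta_v$, $v\in V_0$, one dyadic block at a time, by moving the points of rarer and rarer species. The version for $S_{v+1}$ is obtained by reading $1-e^{-(v+1)\lambda}$ for $f_v$ throughout this section.

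The size of the corrections is controlled by the next lemma, whose first step is in the spirit of Tur\'an (1984). For $G(\lambda)=\sum_bc_be^{-b\lambda}$, let $G_{>x}$ be the sum of the terms with $b>x$.

\begin{lemma}\label{lemma: tail}
Let $\kappa\ge2$ and $C_\kappa=4e^8(\kappa+1)$. Let $B$ be a set of at most $N$ nonnegative integers and let $u>4N$. There is an $x\in[u/2,u]$, outside of $\bigcup_{b\in B}[b,b+1]$, with the following property. If $h>0$ and $\xi_1<\dots<\xi_N$ are points of $[0,1]\cap[\tau-\kappa Nh,\tau-Nh]$ that are at least $h$ apart, then every real $G(\lambda)=\sum_{b\in B}c_be^{-b\lambda}$ satisfies
$$
|G_{>x}(\tau+s)|\le\left[C_\kappa\left(1+\frac1{hu}\right)\right]^Ne^{-us/2}\max_i|G(\xi_i)|,\qquad s\ge0.
$$
\end{lemma}

\begin{proof}
We first bound the derivatives of $G$ at $\tau$. Enlarge $B$ to a set of $N$ nonnegative integers, and let $L_i$ be the sum with these exponents such that $L_i(\xi_k)=1[i=k]$. As a polynomial in $X=e^{-\lambda}$ it has at most $N-1$ sign changes. Hence, by D2,
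$$
L_i=P_i(X)\prod_{k\ne i}\left(X-e^{-\xi_k}\right),
$$
where the coefficients of $P_i$ all have one sign. If $z$ is complex and $|z-\tau|\le Nh$, then $\mathrm{Re}\,z\ge\xi_i$, and so $|P_i(e^{-z})|\le|P_i(e^{-\xi_i})|$. Moreover $|e^{-z}-e^{-\xi_k}|\le(\kappa+1)Nh$ and $|e^{-\xi_i}-e^{-\xi_k}|\ge|i-k|h/e$. Therefore
$$
\sum_{i=1}^N|L_i(z)|\le\sum_{i=1}^N\frac{[e(\kappa+1)N]^{N-1}}{(i-1)!\,(N-i)!}\le[2e^2(\kappa+1)]^N.
$$
Since $G=\sum G(\xi_i)L_i$, Cauchy's estimate gives
\begin{equation}\label{eq: cauchy}
|G^{(k)}(\tau)|\le Uh^{-k}\quad(0\le k\le N),\qquad U=[2e^2(\kappa+1)]^N\max_i|G(\xi_i)|.
\end{equation}

Next we choose $x$, returning to the original set $B=\{b_1,\dots,b_n\}$. For any $b$, the average of $\ln(1+u/|b-x|)$ over $x\in[u/2,u]$ is at most $4\int_0^{1/4}\ln(1+1/t)\,dt<3$. Hence
\begin{equation}\label{eq: cut}
\prod_{i=1}^n\left(1+\frac u{|b_i-x|}\right)\le e^{6N}
\end{equation}
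on a subset of $[u/2,u]$ of measure at least $u/4>N$. Take $x$ in this subset and outside of the intervals $[b_i,b_i+1]$.

Finally, fix $s>0$ and let $\phi(b)=e^{-bs}1[b>x]$, so that $G_{>x}(\tau+s)=\sum_bc_be^{-b\tau}\phi(b)$. Newton's interpolation formula for $\phi$ on $B$ gives
\begin{equation}\label{eq: newton}
G_{>x}(\tau+s)=\sum_{k=0}^{n-1}\phi[b_1,\dots,b_{k+1}]\left\{\prod_{i\le k}\left(-\frac d{d\lambda}-b_i\right)G\right\}(\tau).
\end{equation}
Let $e_i(t)=e^{-(b_i-x)t}1[t>0]$ if $b_i>x$, and $e_i(t)=-e^{-(b_i-x)t}1[t<0]$ if $b_i<x$. In both cases the Fourier transform of $e_i$ is $(b_i-x+\mathrm i\omega)^{-1}$, so partial fractions show that
$$
\phi[b_1,\dots,b_{k+1}]=(-1)^ke^{-xs}\,(e_1*\dots*e_{k+1})(s).
$$
As $\|e_i\|_\infty=1$ and $\|e_i\|_1=|b_i-x|^{-1}$, this is at most $e^{-xs}\prod_{i\le k}|b_i-x|^{-1}$ in absolute value. By \eqref{eq: cauchy} and \eqref{eq: cut}, each term of \eqref{eq: newton} is bounded by
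$$
Ue^{-xs}\prod_{i\le k}\frac{h^{-1}+b_i}{|b_i-x|}\le Ue^{-us/2}\left(1+\frac1{hu}\right)^Ne^{6N}.
$$
There are at most $N\le2^N$ terms. The case $s=0$ follows by continuity.
\end{proof}

We now describe the points that will be moved. Let $N_l=2^{l+3}$.

\begin{definition}
A reservoir for $V$ is a sequence of sets $X_l$, $l\ge l_0$, with $|X_l|=N_l$, for which there are numbers $\kappa\ge2$, $\tau_l\in(0,1]$, $h_l>0$, and $g_l\ge0$ such that the following hold for $l\ge l_0$.
\begin{enumerate}
\item[R1.] $u_l>4N_l$, the points of $X_l$ are at least $3h_l$ apart, and $X_l+[-h_l,h_l]$ is contained in $J_l=[\tau_l-\kappa N_lh_l,\ \tau_l-N_lh_l]$.
\item[R2.] $\tau_{l+1}+g_{l+1}\le\min J_l$.
\item[R3.] $\ln(1/h_l)=\mathcal O(l)$ and, with $A_l=[C_\kappa(1+1/(h_lu_l))]^{N_l}$,
$$
\prod_{k=l_0+1}^l2A_ke^{-u_kg_k/2}=\mathcal O\left(e^{-2^l}\right).
$$
\end{enumerate}
\end{definition}

The factor $A_l$ measures how much the $l$th correction can amplify the earlier ones, and R3 says that the gaps $g_l$ make up for this.

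Fix a reservoir and a compact interval $I\subset(\tau_{l_0},\infty)$. Write $J_{l_0-1}=I$ and set $g_{l_0}=0$, which does not affect R1--R3. Let $\mathscr F_l$ be the span of the $f_v$ with $v\in V_0$ and $v\le u_l$. The derivatives of members of $\mathscr F_{l+1}$ have their exponents in
$$
B_l=\{v,v+1:\ v\in V_0,\ v\le u_{l+1}\},\qquad|B_l|\le N_l.
$$
By a {\it selection} from $X_l$ we mean points $\xi_1,\dots,\xi_{N_l}$, one within $h_l$ of each point of $X_l$. By D1 and compactness there is a $\rho_{l_0}>0$ such that $\max_I|\Phi'|\le\rho_{l_0}\max_i|\Phi'(\xi_i)|$ for all $\Phi\in\mathscr F_{l_0+1}$ and all selections from $X_{l_0}$. Let $\rho_{l_0-1}=1$ and
$$
\rho_l=A_l\sum_{i=l_0-1}^{l-1}\rho_i\exp\Big(-\frac12\sum_{k=i+1}^lu_kg_k\Big),\qquad l>l_0.
$$
Since $A_l\ge1$, we have $\rho_{l+1}\le2A_{l+1}e^{-u_{l+1}g_{l+1}/2}\rho_l$ for $l>l_0$. Thus R3 gives
\begin{equation}\label{eq: rho}
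\rho_l=\mathcal O\left(e^{-2^l}\right),\qquad\sup_{l\ge l_0}\rho_l/h_l<\infty.
\end{equation}

Call a signed measure $\mu$ on $\bigcup_{i<l}J_i$ an $(\eps,l)$-{\it measure} if $|\mu|(J_i)\le\eps\rho_i$ for all $i<l$ and, when $l>l_0$, also $\int\Phi'd\mu=0$ for all $\Phi\in\mathscr F_l$. We identify a {\it move} of a point from $z$ to $z+s$ with Lebesgue measure on the interval between them, multiplied by the sign of $s$. The integral of $\Phi'$ against this measure is $\Phi(z+s)-\Phi(z)$.

\begin{lemma}\label{lemma: step}
Let $l\ge l_0$ and let $\mu$ be an $(\eps,l)$-measure.\\
1. One can add to $\mu$ a measure on $X_l$ to get an $(\eps,l+1)$-measure.\\
2. If $\eps\rho_l\le h_l$, one can add to $\mu$ moves of the points of $X_l$, of total length at most $\eps\rho_l$, to get an $(\eps,l+1)$-measure.
\end{lemma}

\begin{proof}
We claim that, for every $\Phi\in\mathscr F_{l+1}$ and every selection from $X_l$,
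\begin{equation}\label{eq: sampling}
\left|\int\Phi'd\mu\right|\le\eps\rho_l\max_i|\Phi'(\xi_i)|.
\end{equation}
For $l=l_0$ this holds by the choice of $\rho_{l_0}$. For $l>l_0$, apply Lemma \ref{lemma: tail} to $G=\Phi'$ with the parameters $B_l,N_l,u_l,h_l,\tau_l$. The cut $x\le u_l$ does not separate any pair of exponents $v,v+1$ in $B_l$. Hence $G-G_{>x}$ is the derivative of a member of $\mathscr F_l$, and $\int G\,d\mu=\int G_{>x}\,d\mu$. By R2, every $\lambda\in J_i$ with $i<l$ satisfies $u_l(\lambda-\tau_l)\ge\sum_{k=i+1}^lu_kg_k$. The lemma and the definition of $\rho_l$ now give \eqref{eq: sampling}.

Write $X_l=\{z_i\}$, and let $\mathcal B$ be the closed $\ell_1$ ball of radius $\eps\rho_l$ in $\mathbb R^{N_l}$. For a vector $\mathbf s$ with all $|s_i|\le h_l$, let $\Gamma(\mathbf s)$ be the set of $\mathbf c\in\mathcal B$ such that
$$
\int\Phi'd\mu+\sum_ic_i\int_0^1\Phi'(z_i+ts_i)\,dt=0\qquad\mbox{for all }\Phi\in\mathscr F_{l+1}.
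$$
For each $\Phi$, the integrals over $t$ are the values of $\Phi'$ at some selection, by the mean value theorem. Hence \eqref{eq: sampling} and the Hahn--Banach theorem show that $\Gamma(\mathbf s)$ is nonempty. Taking $\mathbf s=0$ proves Part 1. If $\eps\rho_l\le h_l$ then $\Gamma$ is defined on all of $\mathcal B$, and it has convex values and a closed graph. Kakutani's fixed point theorem gives an $\mathbf s\in\Gamma(\mathbf s)$, and the moves from $z_i$ to $z_i+s_i$ prove Part 2.
\end{proof}

\begin{proposition}\label{prop: flexible}
Suppose that the points of $\p$ include a reservoir for $V$ and a point $y>\tau_{l_0}$. Then there is a population $\q\ne\p$, with $q_k\le2p_k$ for all $k$, that agrees with $\p$ on $V$.
\end{proposition}

\begin{proof}
Take $I=[y,2y]$. By \eqref{eq: rho} there is an $\eps\in(0,y]$ with $\eps\rho_l\le h_l$ for all $l\ge l_0$. The move from $y$ to $y+\eps$ is an $(\eps,l_0)$-measure. Apply Part 2 of Lemma \ref{lemma: step} for $l=l_0,l_0+1,\dots$ in turn, leaving all other points of $\p$ in place. No point is more than doubled, so the series $\sum_kf_v(\lambda_k)$ remains absolutely convergent. For $v\in V_0$, the total change in this series is zero after every sufficiently late stage, and hence also in the limit. The case $v=0$ shows that the new points are those of a population $\q$, which therefore agrees with $\p$ on $V$. It has one more point in $[y+\eps,\infty)$ than $\p$ does, so $\q\ne\p$. Finally, no frequency is more than doubled, and this bound is preserved by sorting.
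\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{thm: main}.]
We construct a reservoir with $\kappa=4$. Since $\Lambda_a(V)<\infty$, we have $\sum1/v_j<\infty$, and so $u_l/2^l\to\infty$. Lemma \ref{lemma: dyadic} gives $\sum2^lM_l<\infty$. Let
$$
h_l=\frac{M_l+4^{-l}}{2^l\alpha_l},\qquad T_l=\ln(2A_l)+2^l.
$$
Then $\ln(1/h_l)=\mathcal O(l)$ and $\sum2^l\alpha_lN_lh_l<\infty$. Further, $1/(h_lu_l)\le D_l/M_l$, so $T_l\le C2^l\ln(eD_l/M_l)$. By Lemma \ref{lemma: dyadic}, $\sum M_lT_l<\infty$.

We compensate for $T_l$ by a gap at the stage $k\le l$ where this costs the least mass. Choose $k(l)\le l$ with $D_{k(l)}=M_l$. Since $M_l\to0$, each $k$ is chosen only finitely often. Let
$$
g_k=\frac2{u_k}\sum_{l:\,k(l)=k}T_l.
$$
Then $\frac12\sum_{k\le L}u_kg_k\ge\sum_{l\le L}T_l$ for every $L$, which gives R3 for any choice of $l_0$. Moreover
$$
\sum_k2^k\alpha_kg_k=2\sum_lM_lT_l<\infty.
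$$
Let
$$
\tau_l=\sum_{k\ge l}(4N_kh_k+g_{k+1}),\qquad X_l=\{\tau_l-(N_l+3i-2)h_l:\ 1\le i\le N_l\}.
$$
Interchanging the order of summation shows that $\sum2^l\alpha_l\tau_l<\infty$. Take $l_0$ so large that $u_l>4N_l$ for $l\ge l_0$ and $\sum_{l\ge l_0}N_l\tau_l<1/5$. Then R1 and R2 hold as well.

For $y\in[1/4,1/3]$, let $\p^y$ be the population whose points are those of the reservoir, the point $y$, and one further point that brings the total mass to $1$. The points of $X_l$ have ranks at most $2^{l+4}$ and are smaller than $\tau_l$, so $\p^y\in\mathscr P_a$. The result now follows from Proposition \ref{prop: flexible}.
\end{proof}

\section{Determination of Linear Diversity Indices}\label{sec: linear}

A set that fails to determine the population might still determine an index of interest. Zhang and Grabchak (2016) call $\theta=\sum_{v\ge0}w_v\zeta_v$ a linear diversity index, and observe that the commonly used indices are of this form up to monotone transformations. For these there is a dichotomy: on $\mathscr P_a$, either all of them are determined, or only the obvious ones are.

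\begin{theorem}\label{thm: linear}
Let $\Lambda_a(V)<\infty$. Let $\theta$ be a linear diversity index with bounded weights such that $\sum|w_v|\zeta_v(\p)<\infty$ for every $\p\in\mathscr P_a$. If $w_v\ne0$ for some $v\notin V_0$, then there are $\p,\q\in\mathscr P_a$ that agree on $V$ and have $\theta(\p)\ne\theta(\q)$.
\end{theorem}

We first draw the consequences for the standard indices. Statements about R\'enyi's entropy apply equally to Tsallis' entropy and Hill's diversity number.

\begin{corollary}\label{cor: indices}
1. Let $\theta$ be Emlen's index $\sum p_ke^{-p_k}$, R\'enyi's entropy of a noninteger order $r>1$, or a single $\zeta_v$ with $v\notin V_0$. Then $V$ determines $\theta$ if and only if $\Lambda(V)=\infty$.\\
2. $V$ determines Shannon's entropy if and only if $\Lambda_a(V)=\infty$ for $a_k=\ln(ek)$. When $v_j\asymp j^2(\ln j)^b$, this holds if and only if $b\le2$.\\
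3. If $v_j\asymp j^\gamma$, then $V$ determines R\'enyi's entropy of order $r\in(0,1)$ if and only if $\gamma\le1+1/r$.
\end{corollary}

\begin{proof}
Emlen's index, the sum $\sum p_k^r$, and Shannon's entropy $H$ have weights $e^{-1}/v!$, $\prod_{i\le v}(1-r/i)$, and $1/v$, respectively, for $v\ge1$. For noninteger $r$ none of these vanish, and the second is of order $v^{-r}$. Further, $\Lambda_a(V)<\infty$ implies that $V$ omits some positive integer. In Part 1 the weights are summable, so Theorems \ref{thm: main} and \ref{thm: linear} apply with $a\equiv1$.

For Part 2, the bound $p_k\le1/k$ and Gibbs' inequality give the well-known inequalities
$$
\sum p_k\ln k\le H\le\ln(\pi^2/6)+2\sum p_k\ln k.
$$
Thus $\mathscr P_a=\{\p:H<\infty\}$. If $\Lambda_a(V)=\infty$, then by Theorem \ref{thm: main} two populations that agree on $V$ either are equal or both have infinite entropy. If $\Lambda_a(V)<\infty$ then Theorem \ref{thm: linear} applies.

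For Part 3, suppose that $\gamma\le1+1/r$ and take $a_k=k^{1/r-1}$. Then $m_j\ge c/j$, so $\Lambda_a(V)=\infty$. If $\sum p_k^r<\infty$ then $p_k\le Ck^{-1/r}$, so $a_kp_k\le Cp_k^r$ and $\p\in\mathscr P_a$. We conclude as in Part 2. If $\gamma>1+1/r$, take $a_k=k^s$ with $1/r-1<s<\gamma-2$. Then $\sum d_j<\infty$. Every $\p\in\mathscr P_a$ has $p_k=\mathcal O(k^{-1-s})$, and hence $\sum p_k^r<\infty$. Thus Theorem \ref{thm: linear} applies.
\end{proof}

The proof of Theorem \ref{thm: linear} uses the following form of the Clarkson--Erd\H{o}s--Schwartz theorem, see Clarkson and Erd\H{o}s (1943) and Borwein and Erd\'elyi (1995, Section 4.2).

\begin{lemma}\label{lemma: CES}
Let $B$ be a set of positive integers with $\sum_{b\in B}1/b<\infty$, and let $0<x_0<x_1$. If a sequence of polynomials in $X$ with exponents in $B\cup\{0\}$ converges uniformly on $[x_0,x_1]$, then it converges locally uniformly in the complex disc $|X|<x_1$.
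\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: linear}.]
We use the reservoir and the populations $\p^y$ constructed in Section \ref{sec: construction}, with $I=[1/5,1/2]$. Let $f=\sum w_vf_v$ on $(0,\infty)$. For $\p\in\mathscr P_a$, $\theta(\p)$ is the sum of $f$ over the positive points of $\p$. Since the weights are bounded, $|f'(\lambda)|\le C/\lambda$ on $(0,1]$.

Let $\eta$ be the uniform distance on $[1/4,1/3]$ from $f'$ to $\{\Phi':\Phi\in\bigcup_l\mathscr F_l\}$. We claim that $\eta>0$. Otherwise $\Phi_n+c_n\to f$ uniformly on this interval, for some $\Phi_n\in\bigcup_l\mathscr F_l$ and constants $c_n$. These are polynomials in $X=e^{-\lambda}$ with exponents in $V_0\cup(V_0+1)$. By Lemma \ref{lemma: CES} and analytic continuation,
$$
\frac{\Phi_n+c_n}{1-X}\to\sum_{v\ge0}w_vX^v
$$
uniformly in a complex neighborhood of $X=0$. For $v\notin V_0$ the coefficient of $X^v$ on the left is $c_n$. Hence $w_v$ takes one and the same nonzero value for all $v\notin V_0$. Now $V$ has density zero, $\zeta_v(\p^y)$ decreases in $v$, and $\sum_v\zeta_v(\p^y)$ is the number of species in $\p^y$, which is infinite. Thus $\sum|w_v|\zeta_v(\p^y)=\infty$, a contradiction.

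Since $\min J_l\ge\tau_{l+1}\ge h_{l+1}$, R3 and \eqref{eq: rho} allow us to fix $L>l_0$ with
\begin{equation}\label{eq: small tail}
\sum_{l\ge L}\rho_l\max_{J_l}|f'|\le\eta/8.
\end{equation}
By the Hahn--Banach and Carath\'eodory theorems there is a finite sum $\nu=\sum_{i\ge1}\nu_i\delta_{y_i}$, with $y_i\in[1/4,1/3]$ and $\sum|\nu_i|\le1$, such that $\int f'd\nu\ge\eta$ and $\int\Phi'd\nu=0$ for all $\Phi\in\mathscr F_L$. There may be too many $y_i$ to fit in one population, so we reduce to at most one of them. By Part 1 of Lemma \ref{lemma: step}, each $\delta_{y_i}$ can be completed to a $(1,L)$-measure $\mu_i$ by adding a measure on $\mathcal X=\bigcup_{l_0\le l<L}X_l$. Then $\mu_0=\sum_{i\ge1}\nu_i\mu_i-\nu$ is a $(1,L)$-measure on $\mathcal X$, and
$$
\eta\le\sum_{i\ge1}\nu_i\int f'd\mu_i-\int f'd\mu_0.
$$
Hence one of $\mu_0,\mu_1,\dots$ gives a $y\in[1/4,1/3]$ and a $(1,L)$-measure $\sum_zc_z\delta_z$ on $\mathcal X\cup\{y\}$ with $|\sum_zc_zf'(z)|\ge\eta/2$.

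Consider the map that sends the displacements $s_z$, $z\in\mathcal X\cup\{y\}$, to the sums $\sum_zf_v(z+s_z)$, $v\in V_0$, $v\le u_L$. Its differential at $0$ is onto. Indeed, if $\Phi\in\mathscr F_L$ and $\Phi'$ vanishes on $X_{L-1}$, then $\Phi'\equiv0$ by D1, and so $\Phi\equiv\Phi(0)=0$. The vector $(c_z)$ lies in the kernel of this differential. By the implicit function theorem, there are displacements $s_z=\eps c_z+o(\eps)$ that leave all of these sums unchanged. For small $\eps>0$ the corresponding moves form a $(2\eps,L)$-measure. Continue with Part 2 of Lemma \ref{lemma: step} for $l\ge L$, as in the proof of Proposition \ref{prop: flexible}. This gives a $\q\in\mathscr P_a$ that agrees with $\p^y$ on $V$, and by \eqref{eq: small tail}
$$
|\theta(\q)-\theta(\p^y)|\ge\eps\eta/2-\eps\eta/4-o(\eps),
$$
which is positive for small $\eps$.
\end{proof}

\section{Determination of Zipf's Law}\label{sec: zipf}

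The undetermined populations above were designed for the purpose. We close by showing that the same phenomenon occurs in a standard model for word and species frequencies.

\begin{theorem}\label{thm: zipf}
Let $\beta>1$ and let $p_k$ be proportional to $k^{-\beta}$. There are constants $0<c_*<c^*<\infty$, depending only on $\beta$, such that the following hold.\\
1. If $v_j\le c_*j^{\beta+1}$ for all large $j$, then $V$ determines $\p$.\\
2. If $v_j\ge c^*j^{\beta+1}$ for all large $j$, then $V$ does not determine $\p$.
\end{theorem}

\begin{proof}
We have $\lambda_k\asymp k^{-\beta}$ and $c_1k^{-\beta-1}\le\lambda_k-\lambda_{k+1}\le c_2k^{-\beta-1}$, with constants depending only on $\beta$. If $V$ does not determine $\p$, then \eqref{eq: signs} and \eqref{eq: budget} hold. Under the assumption of Part 1, with $c_*$ small, \eqref{eq: signs} gives $y_l\le1/2$ for all large $l$. Since $e^{1/2}/2<1$, this contradicts \eqref{eq: budget}.

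For Part 2, fix an integer $\kappa\ge3+3\cdot2^{\beta+1}c_2/c_1$ and let $k_l=\kappa N_l$. Let
$$
X_l=\{\lambda_k:\ k_l\le k<k_l+N_l\},\qquad h_l=\frac{c_1}{3(2k_l)^{\beta+1}},\qquad\tau_l=\lambda_{k_l}+(N_l+1)h_l.
$$
Then R1 holds for large $l$. Define $g_{l+1}$ by equality in R2. Since $\lambda_{k_l}-\lambda_{2k_l}\ge3\kappa N_lh_l$ and $(N_l+1)h_l$ decreases, we have $g_{l+1}\ge2\kappa N_lh_l\ge N_{l+1}h_{l+1}$. Therefore
$$
2A_le^{-u_lg_l/2}\le\left[2C_\kappa\left(1+\frac1{h_lu_l}\right)e^{-h_lu_l/2}\right]^{N_l}.
$$
For large $l$, $h_lu_l$ is at least $c^*$ times a positive constant depending only on $\beta$. Thus, if $c^*$ is large enough, the right side is at most $e^{-N_l}$ and R3 holds. Taking $l_0$ large and applying Proposition \ref{prop: flexible} with $y=\lambda_1$ gives the result.
\end{proof}

We do not know whether the transition in Theorem \ref{thm: zipf} occurs at a single value of the constant.

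\end{document}
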